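\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumpA}{Assumptions A}
\newtheorem*{rem}{Remark}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\title{A short proof of the limit law for a test of\\
proportional hazards for specified covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic normality of the Bagdonavi\v{c}ius--Levulien\.{e} statistic for
testing proportional hazards is proved by a short, self-contained argument.
The only probabilistic limit theorems used under the null hypothesis are the
law of large numbers and the central limit theorem for i.i.d.\ variables. Two
of the five original assumptions are removed. The limits under approaching
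alternatives and for groups of covariates are obtained in the same way.
\end{abstract}

\section{Introduction}

The proportional hazards (PH) model of Cox~\cite{Cox} is often checked by
inserting a time-dependent weight into the partial likelihood score; see
Lin~\cite{Lin} and Grambsch and Therneau~\cite{GT}. Weights built from the
estimated baseline distribution function $\hat F$ were studied by
Kraus~\cite{Kraus07,Kraus08}. Bagdonavi\v{c}ius and Levulien\.{e}~\cite{BL}
use $\hat F$ itself. Their main result, Theorem~1 of \cite{BL}, says that the
standardized statistic is asymptotically $N(0,1)$ under the PH model.

The usual route to such a result, taken in \cite{BL}, goes through the theory
of Andersen and Gill~\cite{AG}: uniform laws of large numbers, consistency and
linear expansion of the estimator $\hat\beta$, and the martingale central limit
theorem. Hjort and Pollard~\cite{HP} shortened the part concerning $\hat\beta$
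by means of convexity lemmas. Our proof quotes none of these results. It rests
on three observations.
\begin{itemize}
\item The summands of the statistic, weight included, have two derivatives in
the regression parameter that are bounded by a non-random constant. So limits
are needed at the true parameter only.
\item All approximation errors are integrated against the distribution of an
observed failure time, a finite measure. So convergence at each fixed time is
enough, and the end of the study needs no separate treatment.
\item After a multiple of the score equation is added to the statistic, only
the rate of convergence of $\hat\beta$ matters.
\end{itemize}

The last device is the projection behind the $C(\alpha)$ tests of
Neyman~\cite{Neyman}. Several other ingredients are also known. Expanding a
weighted score about the true parameter is standard in the works cited above,
and the use of concavity comes from \cite{AG,HP}. Approximations of Cox-type
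scores by i.i.d.\ sums appear in Tsiatis~\cite{Tsiatis}, Lin and Wei~\cite{LW}
and Sasieni~\cite{Sasieni}. Fan et al.~\cite[Lemma~10]{Fan} justify one by a
variance bound, as we do, but starting from uniform concentration over the risk
sets. Our contribution is the short complete proof obtained by combining these
ideas with the first two observations.

\section{Modeling of the hypothesis and alternatives}

Under the PH model the hazard rate given a covariate $z\in\mathbb R^m$ is
$\lambda(t|z)=e^{\beta^Tz}\lambda(t)$. Write $\Lambda(t)=\int_0^t\lambda(u)\,du$
and $F=1-e^{-\Lambda}$. The alternatives of \cite{BL} for the $j$th covariate
are
\begin{equation}\label{model}
\lambda(t|z)=e^{\beta^Tz}\,\phi\bigl(\Lambda(t),\gamma_jz_j\bigr)\,\lambda(t),
\qquad
\phi(x,y)=\frac{\exp(xe^y)}{1+e^y\{\exp(xe^y)-1\}} .
\end{equation}
Since $\phi(x,0)=1$, the PH model is the hypothesis $\gamma_j=0$. It is assumed
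everywhere except in Section~\ref{sec:power}. The true regression parameter is
denoted by $\beta$ and a variable one by $b$.

\section{Test statistic}

For $i=1,\dots,n$ we observe the covariate $z^{(i)}$, the minimum $X_i$ of the
failure and censoring times, and the failure indicator $\delta_i$. Put
\[
N_i(t)=\delta_i\mathbf 1_{\{X_i\le t\}},\qquad
Y_i(t)=\mathbf 1_{\{X_i\ge t\}},\qquad N=\sum_iN_i .
\]
As in \cite{BL}, the censoring is supposed to be such that $N_i$ has
compensator $\int_0^tY_i(u)\lambda(u|z^{(i)})\,du$ with respect to the observed
history, in which the covariates are known at time $0$. Let $M_i$ be $N_i$
minus its compensator. Integrals without limits are taken over $[0,\infty)$.

With $z^{\otimes0}=1$, $z^{\otimes1}=z$, $z^{\otimes2}=zz^T$, set
\[
S^{(r)}(t,b)=\sum_i(z^{(i)})^{\otimes r}\,Y_i(t)e^{b^Tz^{(i)}},\qquad
E=\frac{S^{(1)}}{S^{(0)}},\qquad V=\frac{S^{(2)}}{S^{(0)}}-E^{\otimes2}.
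\]
A ratio with zero denominator is read as $0$. \emph{An omitted argument $b$
means $b=\beta$}, and dots denote derivatives in $b$. The log partial
likelihood is $\ell(b)=\sum_i\int\{b^Tz^{(i)}-\log S^{(0)}(t,b)\}\,dN_i(t)$,
and $\hat\beta$ solves
\begin{equation}\label{score}
\dot\ell(b)=\sum_i\int\{z^{(i)}-E(t,b)\}\,dN_i(t)=0 .
\end{equation}
Let $\hat\Lambda(t)=\int_{[0,t]}dN(u)/S^{(0)}(u,\hat\beta)$ and
$\hat F=1-e^{-\hat\Lambda}$. Define
\begin{gather*}
\hat U=-\sum_i\int\hat F(t)\{z^{(i)}-E(t,\hat\beta)\}\,dN_i(t),\\
\hat\Sigma_r=\frac1n\int\hat F^r(t)V(t,\hat\beta)\,dN(t)\quad(r=0,1,2),\qquad
\hat D=\hat\Sigma_2-\hat\Sigma_1\hat\Sigma_0^{-1}\hat\Sigma_1 .
\end{gather*}
The statistic of \cite{BL} for the $j$th covariate is
\[
T=n^{-1/2}\,\hat U_j\big/\hat D_{jj}^{1/2}.
\]
(One exponent is misprinted there; see the Remark below.) Where these formulas
are undefined, $T$ may be given any value.

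The population counterparts are $s^{(r)}(t)=\Ex S^{(r)}(t)/n$,
$e=s^{(1)}/s^{(0)}$, $v=s^{(2)}/s^{(0)}-e^{\otimes2}$, and
\[
d\nu=s^{(0)}d\Lambda,\qquad \Sigma_r=\int F^rv\,d\nu,\qquad
D=\Sigma_2-\Sigma_1\Sigma_0^{-1}\Sigma_1 .
\]

\begin{assumpA}
The triples $(X_i,\delta_i,z^{(i)})$ are i.i.d., $\|z^{(i)}\|\le C$ for a
constant $C$, and $\Sigma_0$ is positive definite.
\end{assumpA}

These are conditions a), c), e) of \cite{BL}. Conditions b) and d) there add
that observation ends at a time $\tau$ with $\Lambda(\tau)<\infty$, in which
case our integrals are integrals over $[0,\tau]$. We do not need them.

From counting process theory we take only two moment identities
\cite[Sections II.3--II.4]{ABGK}. For bounded predictable real processes $f_i$,
\begin{align}
\Ex\sum_i\int f_i\,dN_i&=\Ex\sum_i\int f_i\,Y_ie^{\beta^Tz^{(i)}}d\Lambda,
\label{m1}\\
\Ex\Bigl(\sum_i\int f_i\,dM_i\Bigr)^2
&=\Ex\sum_i\int f_i^2\,Y_ie^{\beta^Tz^{(i)}}d\Lambda. \label{m2}
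\end{align}
By \eqref{m1}, $\nu(dt)=P(X_1\in dt,\delta_1=1)$. So $\nu$ has mass at most
$1$. As it has no atoms, observed failure times are a.s.\ distinct, as
\eqref{m2} requires. Let $J=\{t:s^{(0)}(t)>0\}$. The law of large numbers gives
\begin{equation}\label{lln}
S^{(0)}(t)/n\toP s^{(0)}(t),\quad E(t)\toP e(t),\quad V(t)\toP v(t)
\qquad\text{for each }t\in J .
\end{equation}

Below, \emph{bounded} means bounded by a non-random constant that does not
depend on $n$, $t$ or $b$, and $K$ denotes such constants. For an
$\mathbb R^m$-valued process $H$ set
\[
W(H)=n^{-1/2}\sum_i\int H^T(z^{(i)}-E)\,dN_i .
\]

\begin{lem}\label{lem:lim}
Let $H_n$ be bounded and predictable. Then
\begin{enumerate}
\item[a)] $W(H_n)=O_P(1)$.
\end{enumerate}
If also $H_n(t)\toP h(t)$ for each $t\in J$, where $h$ is non-random, then
\begin{enumerate}
\item[b)] $n^{-1}\int H_n\,dN\toP\int h\,d\nu$,
\item[c)] $W(H_n)\tod N\bigl(0,\int h^Tvh\,d\nu\bigr)$.
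\end{enumerate}
\end{lem}

\begin{proof}
Since $\sum_i(z^{(i)}-E)Y_ie^{\beta^Tz^{(i)}}=0$, we may write $dM_i$ for
$dN_i$ in $W(H_n)$. Then \eqref{m2} gives $\Ex W(H_n)^2\le K\int d\nu\le K$,
which proves a).

Take $h=0$ outside $J$ and put $\rho_n=\|H_n-h\|+\|E-e\|$. Both $\rho_n$ and
$S^{(0)}/n$ are bounded. So $\Ex\{\rho_n(t)S^{(0)}(t)/n\}$ is at most
$Ks^{(0)}(t)$, and it tends to $0$ for each $t$. By dominated convergence,
\begin{equation}\label{eps}
\varepsilon_n=\int\Ex\{\rho_nS^{(0)}/n\}\,d\Lambda\to0 .
\end{equation}
Let $\xi_i=\int h^T(z^{(i)}-e)\,dM_i$. Because
$|H_n^T(z^{(i)}-E)-h^T(z^{(i)}-e)|^2\le K\rho_n$, identities \eqref{m1} and
\eqref{m2} yield
\[
\Ex\Bigl\|\frac1n\int H_n\,dN-\frac1n\sum_i\delta_ih(X_i)\Bigr\|\le\varepsilon_n,
\qquad
\Ex\Bigl(W(H_n)-\frac1{\sqrt n}\sum_i\xi_i\Bigr)^2\le K\varepsilon_n .
\]
The $\delta_ih(X_i)$ are i.i.d.\ with mean $\int h\,d\nu$. The $\xi_i$ are
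i.i.d.\ with mean $0$ and variance $\int h^Tvh\,d\nu$, again by \eqref{m1} and
\eqref{m2}. The law of large numbers now gives b), and the central limit
theorem gives c).
\end{proof}

Part b) applies entrywise to scalars and matrices as well. Next we express the
weight through a predictable process. Set
\[
L(t,b)=\int_{[0,t)}\frac{dN(u)}{S^{(0)}(u,b)}+\frac1{S^{(0)}(t,b)},\qquad
G=1-e^{-L}.
\]
The jumps of $N$ equal $1$, so
\begin{equation}\label{GF}
G(t,\hat\beta)=\hat F(t)\quad\text{at every observed failure time }t.
\end{equation}
For fixed $b$, the processes $E$, $V$, $G$, $\dot G$ are adapted and
left-continuous, hence predictable.

\begin{lem}\label{lem:G}
The functions $E(t,b)$ and $G(t,b)$ and their first two derivatives in $b$ are
bounded. Moreover, $G(t)\toP F(t)$ for each $t\in J$.
\end{lem}

\begin{proof}
Give the covariates of the units at risk probabilities proportional to
$e^{b^Tz^{(i)}}$. Then $E$, $\dot E=V$ and $\ddot E$ are their mean, covariance
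and third central moments, so they are bounded. The first two derivatives of
$1/S^{(0)}$ are $-E/S^{(0)}$ and $(E^{\otimes2}-V)/S^{(0)}$. Hence
$\|\dot L\|+\|\ddot L\|\le KL$, and
\[
\|\dot G\|+\|\ddot G\|\le K(L+L^2)e^{-L},
\]
which is bounded however large $L$ may be.

Fix $t\in J$ and put $\eta=s^{(0)}(t)/2$. Note that $S^{(0)}$ and $s^{(0)}$ are
non-increasing in time. By \eqref{lln} and Lemma~\ref{lem:lim}\,b),
\[
\frac1n\int_{[0,t)}\frac{dN}{\max(S^{(0)}/n,\eta)}\toP
\int_{[0,t)}\frac{d\nu}{s^{(0)}}=\Lambda(t).
\]
With probability tending to $1$ we have $S^{(0)}(t)\ge n\eta$, and then the
left side differs from $L(t)$ by at most $1/(n\eta)$.
\end{proof}

\begin{thm}\label{thm:main}
Under the PH model and Assumptions A, the matrix $D$ is positive definite,
$\hat D\toP D$, and $n^{-1/2}\hat U\tod N_m(0,D)$. In particular,
\[
T\tod N(0,1)\quad\text{as }n\to\infty .
\]
\end{thm}

\begin{proof}
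\emph{Step 1: the estimators $\hat\beta$ and $\hat D$.}
Put $A_r(b)=n^{-1}\int G^r(t,b)V(t,b)\,dN(t)$. By \eqref{lln} and the two
lemmas, $A_r(\beta)\toP\Sigma_r$. Since $N$ has at most $n$ jumps,
Lemma~\ref{lem:G} also gives
\begin{equation}\label{lip}
\|A_r(b)-A_r(\beta)\|\le K\|b-\beta\| .
\end{equation}
Now $-\ddot\ell=nA_0$, so $\ell$ is concave. As $\Sigma_0$ is positive
definite, there are $\kappa>0$ and a fixed closed ball centred at $\beta$ such
that, with probability tending to $1$, $-\ddot\ell\ge2\kappa nI$ on the ball.
The maximizer $b^*$ of $\ell$ on this ball then satisfies
\[
0\le\ell(b^*)-\ell(\beta)\le
\|\dot\ell(\beta)\|\,\|b^*-\beta\|-\kappa n\|b^*-\beta\|^2 .
\]
Lemma~\ref{lem:lim}\,a) with constant $H_n$ gives
$\dot\ell(\beta)=O_P(n^{1/2})$, so $b^*-\beta=O_P(n^{-1/2})$. Thus, with
probability tending to $1$, $b^*$ is an interior point and solves
\eqref{score}. It is the only solution, since $\ell$ is concave and is strictly
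concave near $b^*$. Therefore
\[
\hat\beta-\beta=O_P(n^{-1/2}).
\]
By \eqref{GF} and \eqref{lip}, $\hat\Sigma_r=A_r(\hat\beta)\toP\Sigma_r$, and
so $\hat D\toP D$.

\emph{Step 2: the numerator.}
Fix $w\in\mathbb R^m$, $w\ne0$. Put $a=\Sigma_0^{-1}\Sigma_1w$ and $h=a-Fw$,
so that
\begin{equation}\label{orth}
\int vh\,d\nu=0,\qquad \int h^Tvh\,d\nu=w^TDw .
\end{equation}
Consider
\[
R(b)=\sum_i\int\{a-G(t,b)w\}^T\{z^{(i)}-E(t,b)\}\,dN_i(t).
\]
By \eqref{score} and \eqref{GF}, $R(\hat\beta)=w^T\hat U$ exactly. At the true
parameter, $R(\beta)=n^{1/2}W(H_n)$, where $H_n=a-Gw$ is bounded and
predictable, and $H_n(t)\toP h(t)$ on $J$. For $l=1,\dots,m$,
\[
\frac1n\,\frac{\partial R}{\partial b_l}(\beta)
=-\frac1n\int(VH_n)_l\,dN
-n^{-1/2}\,W\Bigl(\frac{\partial G}{\partial b_l}\,w\Bigr)\toP0 .
\]
Here the first term tends to $0$ by Lemma~\ref{lem:lim}\,b) and \eqref{orth},
and the second by Lemma~\ref{lem:lim}\,a). Finally, $\|\ddot R\|\le Kn$ by
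Lemma~\ref{lem:G}. Taylor's formula and Step~1 give
\[
w^T\hat U=R(\beta)+o_P(n)\|\hat\beta-\beta\|+O(n)\|\hat\beta-\beta\|^2
=n^{1/2}\{W(H_n)+o_P(1)\}.
\]
By Lemma~\ref{lem:lim}\,c) and \eqref{orth},
$n^{-1/2}w^T\hat U\tod N(0,w^TDw)$. As $w$ is arbitrary,
$n^{-1/2}\hat U\tod N_m(0,D)$.

\emph{Step 3: positivity of $D$.}
Let $q=s^{(0)}v$. For $x\in\mathbb R^m$,
\[
x^Tq(t)x=\min_{y\in\mathbb R}
\Ex\bigl\{Y_1(t)e^{\beta^Tz^{(1)}}(x^Tz^{(1)}-y)^2\bigr\}
\]
is non-increasing in $t$, so the subspaces $\ker q(t)$ increase with $t$. (The
sample analogue is noted in \cite[Section 2.1]{CO}.) Among the $t\in J$ with
$\Lambda(t)>0$, choose $t_0$ with the smallest kernel. This kernel lies in
$\ker q(t)$ for $d\Lambda$-almost all $t$, hence in $\ker\Sigma_0=\{0\}$. So
$q$ is positive definite on $[0,t_0]$. If $w^TDw=\int h^Tqh\,d\Lambda$ were
zero, then $Fw=a$ would hold $d\Lambda$-almost everywhere on $[0,t_0]$. This is
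impossible, since $\Lambda(t_0)>0$ and each level set of the continuous
function $\Lambda$ is $d\Lambda$-null.

Slutsky's lemma now gives $T\tod N(0,1)$.
\end{proof}

Thus the test that rejects the PH model when $|T|$ exceeds the upper
$\alpha/2$ normal quantile $z_{\alpha/2}$ has asymptotic level $\alpha$.

\begin{rem}
In \cite{BL} the entry $(\hat\Sigma_2)_{jj}$ is called $\hat\Sigma_{jj}(\tau)$.
Its displayed definition has $\hat F$ in place of $\hat F^2$, whereas the proof
there uses $\hat F^2$. The square is necessary. Without it the variance
estimator would converge, by Step~1, to $D_{jj}+\int F(1-F)v_{jj}\,d\nu$. This
exceeds $D_{jj}$ by Step~3, so the limit law would be normal with variance
smaller than $1$.
\end{rem}

\section{Power under approaching alternatives}\label{sec:power}

Let the $n$th sample be i.i.d.\ from \eqref{model} with $\gamma_j=c/\sqrt n$.
As in \cite{BL}, suppose that $\|z^{(i)}\|\le C$, $X_i\le\tau$ and
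$\Lambda(\tau)<\infty$. Suppose also that $\Ex S^{(r)}(t)/n\to s^{(r)}(t)$ for
each $t$ and $r=0,1,2$, where the limits belong to a PH model with the same
$\beta$ and $\Lambda$ that satisfies Assumptions~A. This condition is implicit
in \cite{BL}. It holds, for example, when failure and censoring times are
independent given the covariate, and the joint law of the censoring time and
the covariate does not depend on $n$.

\begin{thm}\label{thm:power}
Under these conditions $T\tod N(\mu,1)$, where $\mu=c\,D_{jj}^{1/2}$.
\end{thm}

\begin{proof}
We check what changes in Lemma~\ref{lem:lim}; all integrals are now over
$[0,\tau]$. The function $\phi$ is smooth for $x\ge0$, and
$\partial_y\phi(x,0)=e^{-x}-1$. So the intensity of $N_i$, and with it the
right sides of \eqref{m1} and \eqref{m2}, acquire the bounded factor
\[
1-cn^{-1/2}F(t)z_j^{(i)}+O(n^{-1}),
\]
where the remainder is uniform in $i$ and $t\le\tau$. Chebyshev's inequality
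gives \eqref{lln}, and bounded convergence gives \eqref{eps}. Part b) follows,
because the $\delta_ih(X_i)$ are bounded and i.i.d.\ for each $n$, with mean
tending to $\int h\,d\nu$.

Let $u_j$ be the $j$th unit vector. Since
$\sum_i(z^{(i)}-E)z_j^{(i)}Y_ie^{\beta^Tz^{(i)}}=S^{(0)}Vu_j$, we have
\[
W(H_n)=n^{-1/2}\sum_i\int H_n^T(z^{(i)}-E)\,dM_i
-c\int FH_n^TVu_j\,\frac{S^{(0)}}n\,d\Lambda+O(n^{-1/2}).
\]
The first term has bounded second moment and the second term is bounded, so a)
holds. In the setting of c), the first term equals
$n^{-1/2}\sum_i\xi_i+o_P(1)$ as before. For each $n$ the $\xi_i$ are i.i.d.,
centred and bounded, and their variance tends to $\int h^Tvh\,d\nu$. So
Lindeberg's theorem applies. The second term converges in mean, by bounded
convergence, to $-c\int Fh^Tvu_j\,d\nu$. Hence c) holds with this number as the
mean of the limit.

The proofs of Lemma~\ref{lem:G} and Theorem~\ref{thm:main} now apply with no
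other change. For $h=a-Fw$ the mean is
$c(w^T\Sigma_2-a^T\Sigma_1)u_j=c\,w^TDu_j$. Taking $w=u_j$ gives
$n^{-1/2}\hat U_j\tod N(cD_{jj},D_{jj})$, while $\hat D_{jj}\toP D_{jj}>0$.
\end{proof}

With $\Phi$ the standard normal distribution function, the power therefore
tends to $\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2})$.
Theorem~\ref{thm:power} corresponds to Theorem~4 of \cite{BL}. The shift is
printed there as $d/D_j$, where $d$ is the limiting mean of $n^{-1/2}\hat U_j$
and $D_j$ is our $D_{jj}$. The denominator should be $D_j^{1/2}$.

\section{Case of several covariates}

For a set $B$ of $k$ indices, let $\hat U_B$ and $\hat D_{BB}$ be the
corresponding subvector of $\hat U$ and principal submatrix of $\hat D$. A
principal submatrix of a positive definite matrix is positive definite. So,
under the PH model and Assumptions~A, Theorem~\ref{thm:main} gives
\[
n^{-1}\,\hat U_B^T(\hat D_{BB})^{-1}\hat U_B\tod\chi^2(k).
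\]
This is the limit stated for the group test in Section~5 of \cite{BL}.

\end{document}
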